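\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,a4wide}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{The sharp lower bound $5/16$ for the mass within one standard deviation of the mean of a sum of independent random variables without a dominant term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a sum of independent real random variables, with variance $\sigma^2\in(0,\infty)$. Chebyshev's inequality gives no information on the probability that $S$ is within one standard deviation of its mean. For weighted sums of Rademacher variables this probability is the subject of Tomaszewski's problem, which was solved by Van Zuijlen for equal weights and by Keller and Klein in general. Here the summands have arbitrary distributions. We prove that
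$$\P\{|S-\E S|<\sigma\}\ge\frac5{16}$$
whenever no summand carries more than half of the variance. Neither the constant $5/16$ nor the fraction one half can be increased. In particular, the bound holds at every time $n\ge2$ for every random walk whose i.i.d.\ steps have finite positive variance.
\end{abstract}

\section{Introduction and result}

Let $X_1,\dots,X_n$ be independent real random variables with finite variances, and put
\begin{equation}\label{def}
S=X_1+\dots+X_n,\qquad \sigma^2=\Var S,\qquad \theta=\max_i\frac{\Var X_i}{\sigma^2},
\end{equation}
where $\sigma>0$ is assumed. We ask how much of the distribution of $S$ must lie within distance $\sigma$ of the mean.

The best known case is $X_i=a_i\epsilon_i$, with Rademacher variables $\epsilon_i$. Tomaszewski \cite{G} asked whether $\P\{|S|\le\sigma\}\ge1/2$ for all such sums. Holzman and Kleitman \cite{HK} obtained the sharp bound $\P\{|S|<\sigma\}\ge3/8$ when $\theta<1$. Van Zuijlen \cite{Z} answered Tomaszewski's question for equal weights, that is, for the simple random walk, and Hendriks and Van Zuijlen \cite{HZ} found the sharp bounds for this walk at $\xi\le1$ standard deviations. The bound $1/2$ for all weights was proved by Keller and Klein \cite{KK}.

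These results give a positive bound where Chebyshev's inequality gives none. One would like to know how much of this is due to the Rademacher distribution, and how much to independence alone. For general distributions the closest results that we know are the following.
\begin{itemize}
\item[i)] Zhang, Hu and Sun \cite{ZHS} showed that $\P\{|S-\E S|<\sigma\}$ has a positive infimum over all infinitely divisible laws with finite positive variance. Their proof is by compactness and gives no numerical lower bound. The Poisson law shows that their infimum is at most $1/e$.
\item[ii)] Extensions of the Friedgut--Kalai--Naor theorem, see Jendrej, Oleszkiewicz and Wojtaszczyk \cite{JOW}, show that $\Var|S|$ can be small compared with $\sigma^2$ only if one summand carries nearly all of the variance.
\end{itemize}
Some restriction on $\theta$ is needed, as a single Rademacher variable shows. We shall see that nothing else is needed: there is no assumption of symmetry, boundedness or higher moments in the following theorem.

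\begin{thm}\label{main}
Let $S$, $\sigma$ and $\theta$ be as in (\ref{def}), and put $P=\P\{|S-\E S|<\sigma\}$.
\begin{itemize}
\item[a.] If $\theta\le1/2$, then $P\ge5/16$.
\item[b.] Equality holds if $n=2$ and both summands take the values $0,1,2$ with probabilities $5/8,1/4,1/8$. The constant in a.\ cannot be increased even if the event is replaced by $\{|S-\E S|\le\sigma\}$.
\end{itemize}
Moreover,
\begin{itemize}
\item[c.] for every value of $\theta$ in $(1/2,1)$ there is a sum with $P<5/16$,
\item[d.] if $1/2\le\theta\le2/3$, then $P\ge\frac5{16}-0.36\,(\theta-\frac12)>\frac14$.
\end{itemize}
\end{thm}

\noindent
For identically distributed variables we obtain a distribution-free counterpart of Van Zuijlen's theorem.

\begin{cor}\label{iid}
Let $Z_1,Z_2,\dots$ be i.i.d.\ with mean $0$ and variance $1$. Then
$$\P\{|Z_1+\dots+Z_n|<\sqrt n\}\ge\frac5{16}\qquad\text{for all }n\ge2,$$
and $5/16$ is the largest constant valid for all such laws and all $n\ge2$. More generally, $\P\{|\sum_{i=1}^n a_iZ_i|<1\}\ge5/16$ if $\sum a_i^2=1$ and $\max a_i^2\le1/2$.
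\end{cor}

\noindent
The case $n=2$ includes all the infinitely divisible laws in i).

In the proof we condition on the largest summand, as in \cite{KK}, and reduce it to three values, following the classical approach to moment problems \cite{Ho,R}. Two estimates for the remaining sum then suffice. The first concerns the total mass of two overlapping intervals (Lemma \ref{windows}). The second improves Chebyshev's inequality for a sum of two independent variables (Lemma \ref{gain}). The elementary inequalities needed to combine them are proved in the Appendix. No computer calculation is used.

\section{Preliminaries}

Decimal numbers denote their exact values, and $d_0=0.345$ throughout. We begin with an application of the usual method of quadratic minorants.

\begin{lem}\label{windows}
Let $T$ have mean $0$ and variance $1-u$, and put $g(y)=\P\{|y+T|<1\}$. Then $g(y)\ge u-y^2$ for all $y$, and
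$$g(y)+g(y')\ge\frac12+\frac{u-yy'}{2|y-y'|}\qquad\text{if }d_0\le|y-y'|<2.$$
\end{lem}

\begin{proof}
The first claim is Chebyshev's inequality. For the second, let $y'=y+d$ with $d_0\le d<2$. The intervals $(-1-y,1-y)$ and $(-1-y',1-y')$ overlap. The polynomial
$$q(s)=\frac{(1-y-s)(1+y'+s)}{2d}$$
is at most $0$ outside their union and at most $1$ outside their intersection. Its maximum $(1+d/2)^2/(2d)$ is at most $2$, because $d_0>6-4\sqrt2$. So $q$ is bounded by the sum of the two indicators. Finally, $\E q(T)=(d+u-yy')/(2d)$.
\end{proof}

\begin{rem}\label{atoms}
By Richter's theorem \cite{R}, if finitely many functions are integrable with respect to a law on $\R$, then some finitely supported law gives them the same integrals. The laws on a fixed finite set with prescribed mean and variance form a polytope whose vertices have at most three atoms. If the variance is only bounded from above, then a vertex either has at most two atoms, or has three atoms and attains the bound.

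Consider three points $-a<t<c$ with $a,c>0$, and put $d=t+a$, $e=c-t$. A centered law on these points with variance $V$ has masses
\begin{equation}\label{masses}
p_1=\frac{V+tc}{d(d+e)},\qquad p_2=\frac{ac-V}{de},\qquad p_3=\frac{V-at}{e(d+e)}.
\end{equation}
These laws form a segment. The end with the largest variance is carried by $\{-a,c\}$. The other end is carried by $\{-a,t\}$ if $t\ge0$, and by $\{t,c\}$ if $t<0$. Hence a law with at most three atoms is a mixture of laws with the same mean, carried by pairs that have a point in common. A point of such a pair may have mass zero.
\end{rem}

In the rest of this section and in the Appendix we fix $v\in[1/3,1/2]$ and write
$$\delta=\tfrac12-v,\qquad\eta=0.36\,\delta,\qquad K=v+\eta,\qquad a_0=1-\sqrt{1-v},$$
$$G(y,y')=\frac12+\frac{v-yy'}{2|y-y'|},\qquad D(a)=a(2-a)-v.$$
Thus $0\le\delta\le1/6$, $0.18<a_0<0.3$ and $D(a_0)=0$.

\begin{thm}\label{general}
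Let $g\ge0$ be a bounded Borel function such that
\begin{align}
g(y)&\ge K-y^2&&\text{for all }y,\label{one}\\
g(y)+g(y')&\ge G(y,y')&&\text{if }d_0\le|y-y'|<2.\label{two}
\end{align}
Then $\E g(X)\ge5/16$ for every $X$ with mean $0$ and variance $v$.
\end{thm}

\begin{proof}
We shall compare $g$ with the quadratic polynomials
\begin{equation}\label{parabolas}
\begin{aligned}
\ell_z(y)&=\frac5{16}+\frac{v-y^2}6-\frac56zy,\qquad\qquad f(y)=\frac5{16}+\frac{v-y^2}7,\\
m_a(y)&=(2-a-y)\Bigl(\frac{K-a^2}2+\gamma_a(y+a)\Bigr),\qquad\gamma_a=\frac a2+a^2+0.4528\,\delta,
\end{aligned}
\end{equation}
where $z\in\R$ and $a_0\le a\le1$. Under a centered law with variance $v$, the expectations of $\ell_z$ and $f$ equal $5/16$. That of $m_a$ is
\begin{equation}\label{M}
M(a)=(1-a/2)(K-a^2)+\gamma_aD(a),
\end{equation}
which is at least $5/16$ by Lemma \ref{app}b in the Appendix. Note that $m_a(-a)=K-a^2\le g(-a)$, that $m_a(y)\le0$ for $y\ge2-a$, and that $f(y)<0$ for $|y|\ge1.7$. Also $\ell_z(z)\le g(z)$, by Lemma \ref{app}a.

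To \emph{match} an atom $y$ with an atom $z$ means to take all the mass of $y$ and an equal mass from $z$, and to apply (\ref{two}) to this part of the law. To unmatched mass we apply (\ref{one}) or $g\ge0$.

By Remark \ref{atoms} we may assume that $X$ has finite support. We then replace its law by a vertex that minimizes $\E g$ among the centered laws on that support with variance at most $v$. If this vertex has three atoms, its variance is $v$. In that case $\E g$ is an affine function of $V$ on the segment (\ref{masses}), and by minimality
\begin{equation}\label{mono}
\text{$\E g$ does not increase when $V$ increases.}
\end{equation}

\medskip\noindent
\emph{Case 1: the support has diameter less than $2$.}
The law is a mixture of centered laws on pairs. Consider one of these, with variance $V$. If its points are at distance at least $d_0$, match the lighter one with the heavier one, $z$. By Lemma \ref{app}a the expectation of $g$ is at least that of $\ell_z$, which is $5/16+(v-V)/6$. If the distance is less than $d_0$, then $\frac56V\le\frac5{24}d_0^2<0.025$. Now (\ref{one}) and Lemma \ref{app}a give the lower bound $K-V\ge5/16+(v-V)/6$. Averaging over the mixture settles this case.

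\medskip
From now on the smallest atom is $-a$, the largest is $c$, and $a+c\ge2$. The hypotheses are invariant under reflection, so we assume $a\le c$. Then $c\ge\max(1,2-a)$.

\medskip\noindent
\emph{Case 2: $a\le a_0$.}
This includes the laws with two atoms, for which $ac\le v$. Using (\ref{mono}) if there are three atoms, we get
$$\E g(X)\ge\frac c{a+c}\,g(-a)\ge(1-a/2)(K-a^2)\ge M(a_0)\ge\frac5{16}.$$

\medskip
In the remaining cases $a>a_0$, and the law is (\ref{masses}) with $V=v$ and positive masses. So $at<v$ and $-tc<v$. Taking the expectation of $(X+a)(2-a-X)$ gives
\begin{equation}\label{D}
D(a)\le p_2\,d(2-d).
\end{equation}
We also note that
\begin{equation}\label{e}
p_2\ge p_1\ \Longrightarrow\ t<a\ \Longrightarrow\ e>1/2.
\end{equation}
The first implication follows from $p_1a>p_2t$. For the second, if $a\ge1$ then $t<1/2$ and $c\ge1$. If $t<a<1$, then $d=a+t<1+at<3/2$, while $d+e\ge2$.

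\medskip\noindent
\emph{Case 3: $d<d_0$.}
Here $t<0.165$ and $e>1.655$. If $t<0$, then $|t|<1/2$ and $|t|(1.655-|t|)<1/2$. Hence $t>-0.4$ and $a<1$. Put $J=(1-t)/2+(v-t^2)/4$, so that $G(t,c)\ge J$ if $e<2$.

Suppose that $e<2$ and $p_2\le p_3$. Match $t$ with $c$. By Lemma \ref{app}d we have $G(t,c)\ge m_a(t)\ge m_a(t)+m_a(c)$, and therefore $\E g(X)\ge M(a)$.

If $e<2$ and $p_2>p_3$, match $c$ with $t$ and put $j=J-K+t^2$. If $e\ge2$, match nothing and put $j=0$. In both situations
$$\E g(X)\ge p_1(K-a^2)+p_2(K-t^2)+p_3j=\eta+p_3(c^2-K+j).$$
For fixed $t$ and $e$, the mass $p_3=(v+t^2-dt)/(e(e+d))$ decreases in $d$, because $v+tc>0$. So it is at least its value at $d=d_0$, and Lemma \ref{app}d completes this case.

\medskip
From now on $d\ge d_0$.

\medskip\noindent
\emph{Case 4: $p_2\ge1/2$.}
By (\ref{e}), both extreme atoms are at distance at least $d_0$ from $t$, and $t$ has enough mass to match both. Call an extreme atom \emph{outer} if it is on the same side of the origin as $t$, and call the other one \emph{inner}. If $t=0$, choose either labelling.

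Suppose that the inner atom is at distance less than $2$ from $t$. Match it with $t$. Match the outer atom too if its distance from $t$ is less than $2$; otherwise $\ell_t$ is negative at that atom. Lemma \ref{app}a gives $\E g(X)\ge\E\ell_t(X)=5/16$.

Suppose next that the inner atom is at distance at least $2$ from $t$. Then $b=|t|$ satisfies $b(2-b)<v$, and $b\le1$ since $p_2b^2\le v$. So $b\le a_0$, and $f$ is negative at the inner atom. Match the outer atom with $t$ if their distance is at most $1.7$; otherwise $f$ is negative there as well. Lemma \ref{app}c gives $\E g(X)\ge\E f(X)=5/16$.

\medskip\noindent
\emph{Case 5: $p_2<1/2$ and $a\le\sqrt v$.}
As $D(a)>0$, (\ref{D}) shows that $d<2$. If $p_1\ge p_2$, match $t$ with $-a$. Lemma \ref{app}b then gives $\E g(X)\ge M(a)$.

If $p_1<p_2$, increase $V$ in (\ref{masses}) until the first two masses are equal. Their common value is $c/(2c+a-t)$. This is at least $(2-a)/(4-d)$, because $t<a$ and $c\ge2-a$. With $k=v-a^2\ge0$, we obtain from (\ref{mono}) and (\ref{two}) that
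$$\E g(X)\ge\frac{2-a}{4-d}\Bigl(\frac{1+a}2+\frac k{2d}\Bigr).$$
The right side is at least $5/16$ exactly when
\begin{equation}\label{five}
(2-a)\frac kd+\frac58d\ge\frac14+\Bigl(a-\frac12\Bigr)^2.
\end{equation}
If $k\ge0.04$, the left side of (\ref{five}) is at least $2\sqrt{1.29\cdot0.04\cdot0.625}>0.359$, while the right side is less than $0.353$. If $k<0.04$, then $0.54<a\le1/\sqrt2$ and $D(a)=2a(1-a)-k>0.374$. By (\ref{D}), $d(2-d)>0.748$, so $d>0.49$. Now the left side of (\ref{five}) exceeds $0.3$ and the right side does not.

\medskip\noindent
\emph{Case 6: $p_2<1/2$ and $a>\sqrt v$.}
Write $p=p_2$. We have $t<v/a<a$, so $e>1/2$. By (\ref{masses}), the condition $p<1/2$ reads
\begin{equation}\label{six}
(a-t)c+at+t^2<2v.
\end{equation}
With $c\ge a$ this gives $a^2+t^2<2v$, whence $a<1$ and $t^2<v$. With $v<a^2$ it gives $c<2a+t$. Thus $d$ and $e$ both lie in $[d_0,2)$. By Cantelli's inequality, $p_1$ and $p_3$ are less than $1/2$.

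Apply (\ref{two}) to the pairs $\{-a,t\}$ and $\{t,c\}$, with the respective weights
$$w_1=\tfrac12-p_3=p_1-(\tfrac12-p),\qquad w_3=\tfrac12-p_1=p_3-(\tfrac12-p).$$
These weights add up to $p$, so
$$2\,\E g(X)\ge p+t(p_1-p_3)+(v-t^2)\Bigl(\frac{w_1}d+\frac{w_3}e\Bigr).$$
Since $d^2+e^2\ge2$, we have $w_1d^2+w_3e^2\le v+t^2-(1-2p)$. The inequality $1/x\ge(3-x^2)/2$, for $x>0$, now yields
\begin{equation}\label{H}
2\,\E g(X)\ge H(p,v)+t(p_1-p_3)-\frac{t^2}2(1+p-t^2),\qquad H(p,v)=p+\frac v2(1+p-v).
\end{equation}

Let $t\ge0$. By (\ref{D}), $p\ge D(a)\ge2(\sqrt v-v)$. We also have $D(a)\ge a/(1+a)$. Indeed, $D(a)\ge2a(1-a)$ suffices if $a^2\le1/2$, and otherwise
$$D(a)-\frac a{1+a}\ge\frac{(1-a)(2a^2-1)}{2(1+a)}\ge0.$$
So $p/a\ge1-p$. As $a(p_1-p_3)\ge p_1a-p_3c=pt$, it follows that $p_1-p_3\ge(1-p)t$. Substituting this in (\ref{H}) and minimizing over $t^2$, we get
$$2\,\E g(X)\ge H(p,v)-(3p-1)^2/8.$$
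The right side increases in both $p\le1/2$ and $v\le1/2$. For $v$ in $[1/3,0.4]$, $[0.4,0.46]$ and $[0.46,0.5]$ we have $p\ge0.464$, $0.436$ and $0.414$, respectively. At the three lower corners the right side exceeds $0.633$, $0.631$ and $0.626$. Hence it always exceeds $5/8$.

Let $t<0$. Then $d<a<1$, and (\ref{D}) gives
$$\frac12>p\ge1-\frac v{a(2-a)}\ge1-\frac{\sqrt v}{2-\sqrt v}>0.453.$$
In particular $v>4/9$ and $a>2/3$. From (\ref{six}) and $c\ge2-a$ we get $t^2+2(1-a)|t|<(1-a)^2$, so $|t|<(\sqrt2-1)/3<0.139$. Moreover $p_1a<p_3c<2ap_3$, so $p_1-p_3<(1-p)/3<0.183$. By (\ref{H}),
$$2\,\E g(X)\ge H(0.453,\,4/9)-0.139\cdot0.183-0.75\cdot0.139^2>0.637>\frac58.\qedhere$$
\end{proof}

\section{The original context}

We return to sums of independent variables. Lemma \ref{windows} supplies the hypotheses of Theorem \ref{general}, except for the term $\eta$ in (\ref{one}). This term is gained when $T$ is itself a suitable sum of two independent variables.

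\begin{lem}\label{gain}
Let $B$ and $C$ be independent and centered, with variances $w\ge s$. Suppose that $w+s=\frac12+\delta$, where $0\le2\delta\le s$. Then for every real $x$
$$\P\{|x+B+C|<1\}\ge1-w-s-x^2+0.36\,\delta.$$
\end{lem}

\begin{proof}
We may assume $\delta>0$. The hypotheses imply $1/4\le w\le1/2$. Define $u$ and $r\in[0,1]$ by $u=1-w=\frac12+\frac{r^2}4$, so that $\delta=s-r^2/4$. Put
$$h(y)=y^2-\mathbf 1\{|y|\ge1\},\qquad\rho(y)=\E h(y+B)=\P\{|y+B|<1\}-u+y^2.$$
We must show that $\E\rho(x+C)\ge0.36\,\delta$.

We have $\rho(y)\ge\max(0,y^2-u)$. For two points $z,y$ at distance $d$, Lemma \ref{windows} gives
\beg{equation}\label{R}
\rho(z)+\rho(y)\ge R:=\frac12+d^2-\Bigl(2-\frac1{2d}\Bigr)(u-zy)\qquad\text{if }d_0\le d<2.
\end{equation}
The factor $2-1/(2d)$ is positive here. Furthermore, $h(y)$ is at least the squared distance from $y$ to the nearest integer. By the triangle inequality,
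\begin{equation}\label{small}
\rho(z)+\rho(y)\ge d^2/2\qquad\text{if }d\le d_0.
\end{equation}

By Remark \ref{atoms}, we may assume that the law of $x+C$ is a mixture of laws with mean $x$, carried by pairs $\{z,y\}$ with the same point $z$. Their variances average to $s$. Consider one such law, with masses $p\le1/2$ and $1-p$, and with variance $V=p(1-p)d^2$. Let $\psi$ be the expectation of $\rho$ under it, so that $\psi\ge p(\rho(z)+\rho(y))$. Put $z_0=\sqrt{u-0.14}$ and $\alpha=0.36\,\delta/s$. We claim that
\begin{itemize}
\item[i)] if $|z|\le z_0$, then $\psi\ge0.36\,(V-r^2/4)$;
\item[ii)] if $|z|>z_0$, then $\psi\ge\alpha V$.
\end{itemize}
The same alternative applies to all members of the mixture, and either one averages to the desired bound.

\medskip\noindent
\emph{Proof of i).} Since $pd(d-r)-V+r^2/4=(pd-r/2)^2$, it suffices to show that
$$\rho(z)+\rho(y)\ge0.36\,d(d-r).$$
This is clear for $d\le r$, and it follows from (\ref{small}) for $d\le d_0$.

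Let $d_0\le d<2$ and $r\le\min(d,1)$. As $-zy\le d^2/4$, the difference of the two sides is at least
$$\frac12+d^2-\Bigl(2-\frac1{2d}\Bigr)\Bigl(\frac12+\frac{r^2+d^2}4\Bigr)-0.36\,d(d-r).$$
This is concave in $r$, so we check the endpoints. At $r=0$, using $d^2\ge\frac53d-\frac{25}{36}$, its value is
$$0.14\,d^2+\frac d8+\frac1{4d}-\frac12\ge\frac{43}{120}d+\frac1{4d}-\frac{43}{72}\ge\sqrt{\frac{43}{120}}-\frac{43}{72}>0.$$
At $r=d\le1$ its value is $(1-d)^2/(4d)$. At $r=1\le d$ its value is $(d-1)\bigl(0.14\,d+\frac{5d-3}{8d}\bigr)\ge0$.

Let $d\ge2$. Then $\rho(y)\ge(d-z_0)^2-u=d^2-2dz_0-0.14$. So it is enough that
$$2z_0=\sqrt{1.44+r^2}\le1.21+0.36\,r\le0.64\,d-\frac{0.14}d+0.36\,r.$$
The first inequality holds at $r=0$ and $r=1$, and hence on $[0,1]$ by convexity.

\medskip\noindent
\emph{Proof of ii).} Put $\tau=\max(0,\frac13-w)$. We have $\delta/s\le\frac12$, and also $\delta/s\le2-\frac1{2w}\le\frac12-\frac92(\frac13-w)$. Together with $u\le\frac23+\tau$, this gives
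\begin{equation}\label{tau}
\alpha\le0.18-1.62\,\tau,\qquad z_0\le0.726+0.69\,\tau,\qquad\sqrt u\le0.82+\tau\le1-\alpha.
\end{equation}
For $d<2$ we show that $\rho(z)+\rho(y)\ge\alpha d^2$. If $d\le d_0$, use (\ref{small}). If $2z_0\le d<2$, then $u-zy\le0.14+d^2/2$, and $R\ge0.22+d/4\ge0.18\,d^2$. If $d_0\le d\le2z_0$, then $-zy\le|z|(d-|z|)\le z_0(d-z_0)$, so $u-zy\le0.14+z_0d$. From (\ref{R}), (\ref{tau}) and $1/d\ge2-d$ we get
$$R-\alpha d^2\ge(0.82\,d^2-1.522\,d+0.723)+\tau\,(1.62\,d^2-1.38\,d+0.345).$$
Both quadratics have negative discriminant.

Finally let $d\ge2$, and put $b=\sqrt u$. If $p\ge b/2$, then $V\ge b(2-b)\ge b$, so $\psi\ge V-b^2\ge(1-b)V$. If $p<b/2$, our law dominates $2p/b$ times the law with masses $b/2$ and $1-b/2$ on the same points. Since $\rho(y)\ge\max(0,y^2-b^2)$, this gives
$$\psi\ge\frac{2p}b\Bigl(\frac b2\Bigl(1-\frac b2\Bigr)d^2-b^2\Bigr)\ge p(1-b)d^2\ge(1-b)V.$$
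By (\ref{tau}), $1-b\ge\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that the summands are centered and that $\sigma=1$.

Let $\theta\le1/2$. As long as there are at least four summands, replace the two of smallest variance by their sum, whose variance is again at most $1/2$. Adding a zero summand if necessary, we arrive at $S=X+B+C$. The three terms are independent, with variances $v\ge w\ge s$, and $1/3\le v\le1/2$. With $\delta=\frac12-v$ we have $w+s=\frac12+\delta$ and $s\ge1-2v=2\delta$.

Put $g(y)=\P\{|y+B+C|<1\}$. This function satisfies (\ref{one}) by Lemma \ref{gain}, and (\ref{two}) by Lemma \ref{windows} with $u=v$. As $P=\E g(X)$, Theorem \ref{general} proves claim a.

For claim d, let $T$ be a summand with variance $\theta$. Put $X=S-T$ and $v=1-\theta$. By Lemma \ref{windows}, the function $g(y)=\P\{|y+T|<1\}+\eta$ satisfies (\ref{one}) and (\ref{two}). Hence $P+\eta\ge5/16$.

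Claims b and c are verified in the next section.
\end{proof}

\noindent
Corollary \ref{iid} follows from claims a and b, because $\theta=\max a_i^2$ for $X_i=a_iZ_i$.

\section{Examples}

For $0<x<1$, let $Y_x$ take the values $0,1,2$ with probabilities
$$1-x+\frac{x^2}2,\qquad x(1-x),\qquad\frac{x^2}2.$$
Its mean and its variance both equal $x$. A sum $S$ of independent variables of this type, with parameters adding up to $1$, therefore has $\E S=\sigma=1$ and $P=\P\{S=1\}$.

In the case of two summands, with parameters $\theta$ and $1-\theta$, we find
$$P=\theta(1-\theta)\Bigl(\frac32-\theta(1-\theta)\Bigr).$$
For $\theta=1/2$ the summands have the law in claim b, and $P=5/16$. For $1/2<\theta<1$ we have $P<5/16$, which is claim c.

In the case of $n$ summands with parameter $1/n$, we find
$$P=\Bigl(1-\frac1n\Bigr)\Bigl(1-\frac1n+\frac1{2n^2}\Bigr)^{n-1}.$$
This is $169/486<0.348$ for $n=3$, and it tends to $1/e$. For a fixed $n\ge3$, the best constant in the first inequality of Corollary \ref{iid} thus lies between $5/16$ and this value. We have not determined it.

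Next let $1/2\le\lambda\le3/2$, and take two independent summands with probabilities
$$\frac{3+2\lambda}8,\qquad\frac{3-2\lambda}4,\qquad\frac{2\lambda-1}8$$
at $0,1,2$. Then $\E S=1$, $\sigma^2=\lambda$ and $\P\{S=1\}=\frac9{16}-\frac{\lambda^2}4$. For $\lambda<1$ this is also the probability of the closed event $\{|S-\E S|\le\sigma\}$. Letting $\lambda\uparrow1$ completes the proof of claim b. For $\lambda=\xi^{-2}$, with $\sqrt{2/3}\le\xi\le1$, we obtain
$$\P\{|S-\E S|<\xi\sigma\}=\frac9{16}-\frac1{4\xi^4}.$$
So the condition $\theta\le1/2$ gives no positive bound for $\xi\le\sqrt{2/3}$. We conjecture that the last expression is the minimum under this condition for all $\xi\in[\sqrt{2/3},1]$. Theorem \ref{main} proves it for $\xi=1$.

\section*{Appendix}

The following lemma collects the inequalities used for Theorem \ref{general}. The notation is that of Section 2, in particular (\ref{parabolas}) and (\ref{M}).

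\begin{lem}\label{app}
Let $1/3\le v\le1/2$.
\begin{itemize}
\item[a.] For all $z$ we have $K-z^2-\ell_z(z)=K-\frac5{16}-\frac v6>0.025$. If $d_0\le|y-z|<2$, then $\ell_z(z)+\ell_z(y)\le G(z,y)$.
\item[b.] If $a_0\le a\le1$, then $M(a)\ge5/16$. If also $a\le\sqrt v$ and $0<d<2$, then
$$m_a(-a)+m_a(d-a)\le G(-a,d-a).$$
\item[c.] If $0\le b\le a_0$ and $0<d\le1.7$, then $f(b)\le K-b^2$ and $f(b)+f(b+d)\le G(b,b+d)$.
\item[d.] Let $-0.4\le t\le0.165$ and $J=(1-t)/2+(v-t^2)/4$. If $a\ge a_0$ and $0<a+t\le d_0$, then $m_a(t)\le J$. If either $e\ge2$ and $j=0$, or $e\ge1.655$ and $j=J-K+t^2$, then $N:=(t+e)^2-K+j$ is positive and
$$\eta+\frac{v+t^2-d_0t}{e(e+d_0)}\,N\ge\frac5{16}.$$
\end{itemize}
\end{lem}

\begin{proof}
a. The first expression equals $\frac5{48}-(0.64-\frac16)\delta$, and $\delta\le1/6$. For the second claim we may assume $y=z+d$ with $d>0$. Then
$$G(z,y)-\ell_z(z)-\ell_z(y)=\frac{4d-1}{2d}\,z^2+\frac{7d-3}6\,z+\frac{4d^3-3d+4v(3-2d)}{24d}.$$
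This is nonnegative for all $z$, provided that
$$Q:=3(4d-1)\bigl(4d^3-3d+4v(3-2d)\bigr)-d^2(7d-3)^2\ge0.$$
For $d\le3/2$ the worst case is $v=1/3$. Using $d^4\le2d^3$, we find
$$Q\ge-d^4+30d^3-77d^2+65d-12\ge(1-d)^2(28d-21)+(9-5d).$$
Both terms are nonnegative on $[3/4,3/2]$. On $[d_0,3/4]$ the first exceeds $-5$ and the second exceeds $5$. For $d\ge3/2$ the worst case is $v=1/2$, and
$$Q\ge-d^4+30d^3-93d^2+93d-18\ge d(28d^2-93d+93)-18\ge15d-18>0.$$

\medskip\noindent
b. Put $a=\frac12-x$, so that $-\frac12\le x\le0.32$. Expansion gives
$$F:=M(a)-\frac5{16}=x^2-x^4+\delta\,(0.1332-2.2728\,x+0.5472\,x^2)+0.4528\,\delta^2.$$
Clearly $F\ge0$ if $x\le0$ or $\delta=0$. Otherwise write $x=\mu\delta$, so that
$$\frac F{\delta^2}=\mu^2(1-\mu^2\delta^2+0.5472\,\delta)-2.2728\,\mu+0.4528+\frac{0.1332}\delta.$$
For $\mu\ge2.4$ this is at least $0.89\,\mu^2-2.2728\,\mu+1.252>0$. For fixed $\mu\le2.4$ it decreases in $\delta\in(0,1/6]$, so it is at least
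$$\phi(\mu)=1.0912\,\mu^2-\frac{\mu^4}{36}-2.2728\,\mu+1.252.$$
The function $\phi$ is convex on $[0,2.4]$, with $\phi(1.1)>0.031$ and $|\phi'(1.1)|<0.021$. Hence it is positive on this interval.

For the second claim put $k=v-a^2\ge0$, and note that $\gamma_a=\frac{1+a}2-k-1.52\,\eta$. Using $1/d\ge2-d$, we see that the difference of the two sides is
$$\frac{1+a}2+\frac k{2d}-(k+\eta)\Bigl(2-\frac d2\Bigr)-\gamma_ad(2-d)\ge\gamma_a(1-d)^2-\frac\eta2(1-d)+0.02\,\eta.$$
This is nonnegative if $\gamma_a\ge3.125\,\eta=1.125\,\delta$. The latter holds because $\gamma_a\ge0.1224+0.4528\,\delta$ and $\delta\le1/6$.

\medskip\noindent
c. The first claim follows from $\frac67a_0^2\le K-\frac5{16}-\frac v7$. Here the left side is convex in $v$ and the right side is affine. The two sides are separated by $0.03$ at $v=1/3$, and by $0.1$ at $v=1/2$.

For the second claim put $k=v-b(b+d)$. Then
$$56d\,\bigl(G(b,b+d)-f(b)-f(b+d)\bigr)=8d^3-7d+(28-16d)k.$$
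By concavity in $a_0$,
$$k\ge a_0(2-2a_0-d)\ge\min\{0.18\,(1.64-d),\ 0.3\,(1.4-d)\}.$$
Since $28-16d>0$ and $8d^3\ge13.5\,d-6.75$, our expression is at least the smaller of
$$2.88\,d^2-3.2632\,d+1.5156\qquad\text{and}\qquad4.8\,d^2-8.62\,d+5.01.$$
Both quadratics have negative discriminant.

\medskip\noindent
d. Put $d=a+t\le d_0$. Then $ad-(1-2d)a^2\le d^2/(4-8d)\le0.279\,d$, and so
\begin{align*}
m_a(t)&=(1-d/2)\bigl(K+0.9056\,\delta d+ad-(1-2d)a^2\bigr)\\
&\le(1-d/2)(0.5+0.279\,d-0.327\,\delta)\le0.502-0.27\,\delta.
\end{align*}
On the other hand, $J\ge0.535-0.25\,\delta$. This proves the first claim.

For the second put $\beta=0.71+0.33\,\delta+0.85\,t+0.2\,t^2$, so that $0<\beta\le0.8+0.85\,t<1$. We show that $N\ge\beta e(e+d_0)$. For $e\ge1.655$ and fixed $j$, the derivative of $N-\beta e(e+d_0)$ with respect to $e$ is
$$(1-\beta)(2e+d_0)-d_0+2t\ge3.655\,(0.2-0.85\,t)-d_0+2t>0.$$
It therefore suffices to check $e=2$ with $j=0$, and $e=1.655$ with $j=J-K+t^2$. The respective values of the difference are
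\begin{gather*}
0.1701-0.9077\,\delta+0.0135\,t+0.062\,t^2,\\
0.013925-0.0623\,\delta-0.0035\,t+1.088\,t^2,
\end{gather*}
and both are positive.

It remains to show that $\eta+\beta(v+t^2-d_0t)\ge5/16$. The left side is concave in $\delta$. At $\delta=0$ and $\delta=1/6$ it is at least, respectively,
\begin{gather*}
0.355-0.181\,|t|+t^2(0.516+0.781\,t),\\
0.315-0.02\,|t|+t^2(0.538+0.781\,t).
\end{gather*}
Both brackets exceed $0.2$, since $t\ge-0.4$. Minimizing the resulting quadratics in $|t|$ shows that both expressions exceed $0.314$.
\end{proof}

\end{document}
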